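\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}

\title{Graph Normalization Flows:\\ Random Initialization Is as Good as Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Normalization (GN) was proposed as a fast and differentiable way of making hard decisions under graph constraints. We prove both properties for its continuous-time flow and for an exponential discretization. They follow from a theorem on mirror descent applied to an arbitrary nonconvex quadratic. A single trajectory can be exponentially sensitive to perturbations, but we show that the \emph{law} of a randomly started trajectory is only polynomially sensitive. The reason is that every trajectory is a polynomially Lipschitz function of the midpoint of its two endpoints. No spectral gap or genericity is assumed. As a consequence, a noiseless run reproduces a run with inverse-polynomial injected noise. We also show that the total negative curvature met in $T$ steps grows only like $n\log T$. On a graph with $n$ nodes, maximum degree $\Delta$ and weights in $[1,R]$, the GN flow with regularization $\gamma>\sqrt R$ reaches a maximal independent set in time $\exp(O(\sqrt{\log n\log\Delta}))$. This is polynomial on all graphs and $n^{o(1)}$ when $\Delta=n^{o(1)}$. The threshold is sharp: for $1<\gamma<\sqrt R$, both the discretized flow and the original GN map need exponential time on some trees of bounded degree. Above the threshold, the expectation of any loss of the hard output is continuously differentiable in the weights, and its gradient has an estimator of polynomial variance.
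\end{abstract}

\section{Introduction}

The Maximum Weight Independent Set (MWIS) problem asks for a heaviest set of pairwise compatible items. Several smooth dynamical systems descend a quadratic relaxation of this problem and end on a feasible binary point. Examples are the replicator dynamics of Bomze \cite{bomze}, the Lotka--Volterra system of Mooij and Kryven \cite{mooij}, and the Graph Normalization (GN) map of Guigues \cite{gn20,gn26}. Guigues proposes GN as a fast, differentiable layer for hard decisions, and suggests a continuous-time version as future work. The available theory is asymptotic, and leaves two questions open.

The first is how long binarization takes. The relaxation can have exponentially many fractional saddle points. First-order methods avoid strict saddles from almost every start \cite{lee}, and the unweighted Lotka--Volterra flow tends to a maximal independent set from almost every start \cite{mooij}. These results give no time bound. Du et al.\ \cite{du} showed that none is possible for general objectives, since randomly started gradient descent can spend exponential time near saddles. General polynomial bounds therefore inject fresh noise along the trajectory, both in optimization \cite{jin} and in evolutionary dynamics \cite{mehta}. Noiseless bounds are known for particular statistical models, such as phase retrieval \cite{chen}.

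The second is in what sense the output is differentiable. Where a binary limit is attracting, it is locally constant in the weights, so its derivative is zero. The informative object is the law of the output under a random start. The usual bound on its sensitivity is exponential in the number of steps, and trajectories of mirror descent can be exponentially sensitive even for convex objectives \cite{vansover}. One can obtain smoothness by randomizing the weights \cite{berthet}, but this changes the instance being solved.

In uniformly hyperbolic systems, sensitive trajectories are known to have stable statistics. This is the subject of linear response theory \cite{ruelle} and of the shadowing algorithms built on it \cite{wang,ni}. Orvieto and Lucchi \cite{orvieto} used shadowing in optimization, under convexity or near a hyperbolic saddle. These hypotheses fail for GN, whose trajectories pass many saddles and have many nearly neutral directions.

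In this paper, we show that mirror descent on \emph{every} quadratic objective has a polynomially stable law (Theorems~\ref{thm:mid} and~\ref{thm:law}) and a logarithmic budget of negative curvature (Theorem~\ref{thm:budget}). We then answer both questions for the GN flow (Theorems~\ref{thm:fast}--\ref{thm:diff}). To our knowledge, no polynomial bound on its binarization time was known, even without weights. Our upper bounds cover the flow, its exponential discretization and a damped GN map. They do not cover the undamped map of \cite{gn26}, although our lower bound does.

Three ingredients come from earlier work. The linearized midpoint condition is an anti-periodic boundary condition, as studied for nonlinear evolution equations by Haraux \cite{haraux}. The use of an increasing indefinite quadratic form to prove expansion is due to Lewowicz \cite{lewowicz} and Wojtkowski \cite{wojtkowski}. The splitting of a derivative into a shadowing term and a divergence term follows \cite{ruelle,ni}.

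\section{The Graph Normalization Flow: Definition and Basic Properties}

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes, adjacency matrix $A$ and degrees at most $\Delta$, where $2\le\Delta\le n$. We write $N(i)$ and $N[i]$ for open and closed neighborhoods, $\1_S$ for the indicator of $S$, and MIS for \emph{maximal} independent set. Fix weights $w\in[1,R]^n$ and a regularization $\gamma>1$, and let $v=\sqrt w$. Define
\[
s_i(x):=\gamma\sum_{j\in N(i)}\frac{v_j}{v_i}x_j,\qquad D_i(x):=x_i+s_i(x).
\]
The letters $C,c$ denote positive constants that depend only on $\gamma$ and $R$ and may change between lines. Unmarked norms are Euclidean or operator norms, and $\odot$ is the componentwise product. For a symmetric matrix, $\tr_-$ is the sum of the absolute values of its negative eigenvalues.

\begin{definition}
For a step $0<h\le1$, \textbf{Damped GN} and \textbf{Exponential GN (EGN)} are respectively
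\[
x_i^{k+1}=\frac{x_i^k}{1-h+hD_i(x^k)}
\qquad\text{and}\qquad
x_i^{k+1}=x_i^k\,e^{h(1-D_i(x^k))}.
\]
Both discretize the \textbf{GN flow} $\dot x_i=x_i(1-D_i(x))$. Step $k$ corresponds to time $t=hk$.
\end{definition}

Damped GN with $h=1$ is the Weighted Regularized GN (WRGN) map of \cite{gn26}. For unit weights, the flow is the system of \cite{mooij}. The following properties are immediate.

\textbf{i) Boundedness:} Both maps have the form $x_i\mapsto x_i\phi(D_i)$, where $\phi$ is decreasing, $\phi(1)=1$, and $x\mapsto x\phi(x+s)$ is nondecreasing on $(0,1]$ for every $s\ge0$. Hence they preserve $(0,1]^n$.

\textbf{ii) Fixed Points:} For all three dynamics, a point with $D(x)>0$ is fixed exactly when each $i$ has $x_i=0$ or $D_i(x)=1$.

\textbf{iii) Mirror Descent Form:} Let $\hat B=\diag(v)^{-1}(I+\gamma A)\diag(v)^{-1}$. In the variable $u=\log x$, EGN reads
\begin{equation}\label{eq:egn}
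u^{k+1}=u^k+h\big(\1-\hat B(w\odot e^{u^k})\big).
\end{equation}
This is entropic mirror descent on the GN energy $\frac12z^\top\hat Bz-\1^\top z$, where $z=w\odot x$.

Some randomness is necessary, because a symmetric start on an unweighted edge never binarizes. By a \textbf{random start} we mean that the $u_i^0$ are independent with density $2\sin^2(\pi s)$ on $[-1,0]$. No other randomness enters the dynamics.

\section{Midpoint Coordinates and Stability in Law}

This section does not involve graphs. Mirror descent on $\frac12z^\top Bz-b^\top z$, with $B$ symmetric and a convex dual potential $\Phi$, is the recursion
\begin{equation}\label{eq:md}
u^{k+1}=u^k+\eta\big(b-B\nabla\Phi(u^k)\big),\qquad z^k=\nabla\Phi(u^k).
\end{equation}
Taking $\Phi(u)=\log\sum_ie^{u_i}$ gives multiplicative weights on the simplex. Sums of such potentials give multiplicative weights in network coordination games. We work with families of perturbations of \eqref{eq:md}.

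\begin{definition}[Admissible Family]
Consider $u^{k+1}=u^k+F_k(u^k,\lambda)$ for $0\le k<T$, with $C^2$ maps $F_k:\R^n\times[0,1]\to\R^n$. Let $0<\eta\le1$, $\beta\ge1$, $\eps\ge0$ and $\tau:=1+\eta T$. The family is \textbf{admissible} if, for each $\lambda$, there is a symmetric matrix $B$ with $\|B\|\le1$ such that:
\begin{itemize}
\item[(A1)] For all $k$ and $u$, $\partial_uF_k=-BH_k+P_k$, where $H_k$ is symmetric, $0\preceq H_k\preceq\eta I$ and $\|P_k\|\le\eta/\tau^2$. The matrices $H_k,P_k$ may depend on $\lambda$ and, continuously, on $u$.
\item[(A2)] For all $k$ and $u$, $\|\partial_u^2F_k\|\le\beta\eta$.
\item[(A3)] $\sum_k\sup_u\big(\|\partial_\lambda F_k\|+\|\partial_\lambda\partial_uF_k\|\big)\le\eps$.
\end{itemize}
\end{definition}

Here $\tau$ measures elapsed time and $\eps$ is the total size of the perturbation. For \eqref{eq:md} we have $H_k=\eta\nabla^2\Phi$ and $P_k=0$, so after scaling (A1) is the usual step-size condition. The matrix $B$ may be indefinite or singular, and $H_k$ may be singular.

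A trajectory can depend exponentially on its first point, and also on its last point. It depends only polynomially on their average (proof in Appendix~\ref{app:mid}):

\begin{theorem}[Midpoint Coordinates]\label{thm:mid}
Fix $\lambda$ and assume (A1). The map
\[
u^0\longmapsto p:=\tfrac12(u^0+u^T)
\]
is a $C^2$ diffeomorphism of $\R^n$. Every iterate $u^k$, $0\le k\le T$, is a $2\tau^3$-Lipschitz function of $p$.
\end{theorem}

We therefore compare two systems by pairing trajectories with the same midpoint. This pairing also nearly preserves probability (proof in Appendix~\ref{app:law}):

\begin{theorem}[Stability in Law]\label{thm:law}
Consider an admissible family. Let $u^0$ have a $C^1$ density $\varphi$ with Fisher information $\mathcal I=\E\|\nabla\log\varphi(u^0)\|^2<\infty$, and put $\kappa:=\tau^2\sqrt{\mathcal I}+\beta n\tau^5$.
\begin{itemize}
\item[(i)] Coupling: The trajectories $(u^k)$ for $\lambda=0$ and $(\tilde u^k)$ for $\lambda=1$, each started with density $\varphi$, can be coupled so that
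\[
\Pr\Big(\max_{k\le T}\|u^k-\tilde u^k\|\le\tau^2\eps\Big)\ge1-\kappa\eps.
\]
\item[(ii)] Linear Response: There are explicit functions $Y_0,\dots,Y_T$ and $\sigma$ of the trajectory and of $\lambda$, with $\|Y_k\|\le\tau^2\eps$ and $\E\sigma^2\le\kappa^2\eps^2$, such that every bounded $C^1$ function $f$ with bounded gradient satisfies
\[
\frac{d}{d\lambda}\E f(u^0,\dots,u^T)=\E\Big[\sum_{k=0}^T\nabla_kf\cdot Y_k+f\,\sigma\Big].
\]
\end{itemize}
\end{theorem}

\begin{corollary}[Random Initialization Simulates Noise]\label{cor:noise}
Let $F_k(u)$ satisfy (A1) and (A2). Let $\zeta_0,\dots,\zeta_{T-1}$ be random vectors, independent of the start, with $\sum_k\|\zeta_k\|\le\eps$. Then the conclusion of Theorem~\ref{thm:law}(i) holds for the noiseless run and the noisy run $\tilde u^{k+1}=\tilde u^k+F_k(\tilde u^k)+\zeta_k$.
\end{corollary}

To see this, condition on the noise and use the family $F_k+\lambda\zeta_k$. Thus a guarantee proved with noise of total size $\delta/\kappa$ also holds without noise, up to probability $\delta$ and distance $\delta$. For multiplicative weights with a standard Gaussian start, $\kappa=O(n\tau^5)$.

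It is essential that $B$ does not change along the trajectory. On the real line, halve $u$ for $T$ steps and then double it for $T$ steps. A kick of size $2^{-T}$ between the two stages shifts the final law by $1$.

\section{Curvature Budget and Binarization Time}

Negative curvature expands volume in midpoint coordinates, and only a limited volume is available. This bounds the curvature that a typical trajectory can meet (proof in Appendix~\ref{app:budget}):

\begin{theorem}[Curvature Budget]\label{thm:budget}
Fix $\lambda$, assume (A1) with $P_k=0$, and let
\[
\mathcal C:=\sum_{k<T}\tr_-\big(H_k^{1/2}BH_k^{1/2}\big)
\]
along the trajectory. Suppose that $u^0$ has a density bounded by $r^{-n}$ and that $p$ lies almost surely in a fixed cube of side $\bar r$. Then
\[
\E\,e^{\mathcal C/4}\le(4\tau^3\bar r/r)^n.
\]
In particular, $\mathcal C\le4n\log(4\tau^3\bar r/r)+4\log(1/\delta)$ with probability at least $1-\delta$.
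\end{theorem}

For example, run multiplicative weights on the simplex with $\|B\|\le1$, $\|b\|_\infty\le1$ and $u^0$ uniform in $[0,1]^n$. Consider the steps at which the Hessian, in the metric of the algorithm, has an eigenvalue below $-\alpha$. With probability $1-\delta$ there are only $O\big((n\log(2\tau)+\log(1/\delta))/(\eta\alpha)\big)$ such steps, whatever the quadratic.

For GN, every edge with two positive endpoints contributes negative curvature. Theorem~\ref{thm:budget} therefore limits the total conflict. Theorem~\ref{thm:law} lets us restart this argument on the undecided nodes, as though they had received fresh randomness. We obtain the following (proof in Appendix~\ref{app:fast}):

\begin{theorem}[Fast Binarization]\label{thm:fast}
Run EGN from a random start with step $h\le h_0:=1/(2R(1+\gamma\Delta))$. Let $0<\delta<1$.
\begin{itemize}
\item[(i)] Near-Binary Iterates: For every $\gamma>1$ and $t=hT\ge1$, with probability at least $1-\delta$,
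\[
\frac1T\sum_{k<T}\Big(\sum_ix_i^k(1-x_i^k)+\sum_{ij\in E}x_i^kx_j^k\Big)\le C\Delta\,\frac{n\log(\Delta t)+\log(1/\delta)}{t}.
\]
\item[(ii)] Binarization Time: If $\gamma>\sqrt R$, there are a random MIS $S$ and a random step $k^*$ such that
\[
\Pr(k^*>k)\le2e^{-hk/\Theta},\qquad \Theta:=e^{C\sqrt{\log n\,\log\Delta}}.
\]
For all $k\ge k^*$, we have $\{i:x_i^k\ge\frac12\}=S$ and $\|x^k-\1_S\|_\infty\le Ce^{-ch(k-k^*)}$.
\item[(iii)] Flow and Damped GN: If $\gamma>\sqrt R$, the GN flow satisfies (ii) in continuous time. If also $h\le(\delta/n)^C$, Damped GN can be coupled with EGN so that, with probability at least $1-\delta$, it converges to the same $\1_S$ and rounds to $S$ from time $C\Theta\log(n/\delta)$ on.
\end{itemize}
\end{theorem}

With $h=h_0$, the iteration count in (ii) is $e^{O(\sqrt{\log n\log\Delta})}\log(2/\delta)$. For unweighted graphs, (ii) covers every $\gamma>1$. For weighted graphs, the threshold cannot be lowered (proof in Appendix~\ref{app:slow}):

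\begin{theorem}[Exponential Time Below the Threshold]\label{thm:slow}
Let $1<\gamma<\sqrt R$. There are arbitrarily large trees, with degrees at most $C$ and two weight values in $[1,R]$, on which WRGN ($h=1$) and EGN (any $0<h\le1$) behave as follows. Only one MIS $S$ can be the limit of a positive trajectory, and every start $x^0\in[1/e,1]^n$ satisfies
\[
\|x^k-\1_S\|_\infty>\tfrac12\qquad\text{whenever}\quad C\le hk\le e^{cn}.
\]
\end{theorem}

Guigues observed that a small $\gamma$ destabilizes poor independent sets but slows convergence \cite{gn26}. Theorems~\ref{thm:fast} and~\ref{thm:slow} locate this trade-off. Above $\sqrt R$, no node can displace an established neighbor. Below $\sqrt R$, a heavy node can do so, and a chain of such displacements can take exponential time. The delays grow geometrically, as they do near the heteroclinic cycle of May and Leonard \cite{may}.

\section{Graph Normalization as a Differentiable Hard Layer}

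Let $\gamma>\sqrt R>1$. For almost every start, the set $S$ of Theorem~\ref{thm:fast} is locally constant in $w$. Its law nevertheless has a derivative that can be estimated efficiently (proof in Appendix~\ref{app:diff}):

\begin{theorem}[Differentiable Hard Decisions]\label{thm:diff}
Run EGN from a random start with $h=h_0$. For any loss $\ell:2^V\to[-1,1]$, the function $\mathcal L(w):=\E\,\ell(S)$ is $C^1$ on $(1,R)^n$, and $\|\nabla\mathcal L\|\le n^C$.

Moreover, let $0<\delta<1$, $T=\lceil C\Theta\log(n/\delta)/h\rceil$ and $S_T=\{i:x_i^T\ge\frac12\}$. There is a vector $\sigma_T\in\R^n$, which does not depend on $\ell$, such that
\[
\big\|\E[\ell(S_T)\sigma_T]-\nabla\mathcal L(w)\big\|\le\delta,
\qquad
\E\|\sigma_T\|^2\le\big(n\log(2/\delta)\big)^C.
\]
It is computed from one trajectory in $\mathrm{poly}(n,T)$ arithmetic operations and evaluations of elementary functions.
\end{theorem}

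The loss is evaluated once, on a hard decision, and need not have a smooth extension. The weights are never perturbed. Taking $\ell$ to be an indicator shows that the law of $S$ is $n^C$-Lipschitz in $w$ for total variation distance.

\section{Conclusion}

We have shown that, for mirror descent on a quadratic, a random start has the same effect as small noise injected along the trajectory. For the GN flow, this gives a subpolynomial binarization time on graphs of small degree, a sharp regularization threshold, and usable gradients for hard outputs. We have not optimized the exponents, and we claim no approximation ratio for the weight of the output. Two cases remain open. For undamped WRGN with $\gamma>\sqrt R$, the Jacobian contains a state-dependent row scaling, so our verification of (A1) does not apply. For the $\gamma$-pursuit schedule of \cite{gn26}, the matrix $B$ changes with time.

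\appendix

\section{Proof of Theorem~\ref{thm:mid} (Midpoint Coordinates)}\label{app:mid}

Fix a trajectory and write $L_k=\partial_uF_k(u^k,\lambda)=-BH_k+P_k$, so that $\|L_k\|\le2\eta$. Let $\bL,\bH,\mathbf P,\mathbf B$ be the block diagonal matrices on $(\R^n)^T$ with blocks $L_k,H_k,P_k,B$. For $0\le j,k<T$, define
\[
\Sigma_{kj}:=\begin{cases}\ \ \frac12I&j<k,\\-\frac12I&j\ge k,\end{cases}
\qquad\qquad \bM:=I-\Sigma\bL.
\]
Then $\Sigma+\Sigma^\top=-I$ and $\|\Sigma\|\le T/2$. Each block row and block column of $\Sigma$ has norm $\sqrt T/2$.

\begin{lemma}\label{lem:green}
The matrix $\bM$ is invertible, and every block of $\Gamma:=\bM^{-1}\Sigma$ satisfies $\|\Gamma_{kj}\|\le\tau^2$.
\end{lemma}

\begin{proof}
Let $K=\Sigma\mathbf B$. Since $B$ does not depend on $k$, the two factors commute, and $K+K^\top=-\mathbf B$. Hence $W:=I+\bH^{1/2}K\bH^{1/2}$ satisfies
\[
\xi^\top W\xi=\|\xi\|^2-\tfrac12\xi^\top\bH^{1/2}\mathbf B\bH^{1/2}\xi\ge\tfrac12\|\xi\|^2,
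\]
which gives $\|W^{-1}\|\le2$. The identity
\[
(I+K\bH)^{-1}=I-K\bH^{1/2}W^{-1}\bH^{1/2}
\]
then gives $\|(I+K\bH)^{-1}\|\le1+\eta T=\tau$. Now $\bM=I+K\bH-\Sigma\mathbf P$ and $\|\Sigma\mathbf P\|\le1/(2\tau)$. A Neumann series yields $\|\bM^{-1}\|\le2\tau$. Finally, $\Gamma=\Sigma+\Sigma\bL\bM^{-1}\Sigma$, so
\[
\|\Gamma_{kj}\|\le\tfrac12+\tfrac T4\cdot2\eta\cdot2\tau=\tfrac12+\tau(\tau-1)\le\tau^2.\qedhere
\]
\end{proof}

\textbf{The linearized problem.} Suppose that $\xi_{k+1}=\xi_k+L_k\xi_k+g_k$ for $0\le k<T$, and let $q=\frac12(\xi_0+\xi_T)$. Express $\xi_k$ forward from $\xi_0$ and backward from $\xi_T$, and take the average. This gives $\xi_k-q=\sum_j\Sigma_{kj}(L_j\xi_j+g_j)$. Solving for $\xi_k-q$, we obtain
\begin{equation}\label{eq:bvp}
\xi_k=q+\sum_j\Gamma_{kj}(L_jq+g_j)\quad(k<T),\qquad \xi_T-q=-(\xi_0-q).
\end{equation}
Since $1+2\tau^2(\tau-1)\le2\tau^3$, it follows that
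\begin{equation}\label{eq:lin}
\|\xi_k\|\le2\tau^3\|q\|+\tau^2\sum_j\|g_j\|\qquad(0\le k\le T).
\end{equation}

\textbf{Global inversion.} Let $J_k=\partial u^k/\partial u^0$ and $J=J_T$. The midpoint map has Jacobian $\frac12(I+J)$. By \eqref{eq:lin} with $g=0$ and $k=0$, this matrix is invertible, and
\begin{equation}\label{eq:inv}
\big\|\big(\tfrac12(I+J)\big)^{-1}\big\|\le2\tau^3.
\end{equation}
Hadamard's global inverse theorem states that a $C^1$ map $\R^n\to\R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. The inverse is $C^2$ here because the map is. Applying \eqref{eq:lin} again gives $\|\partial u^k/\partial p\|\le2\tau^3$. \qed

\section{Proof of Theorem~\ref{thm:law} (Stability in Law)}\label{app:law}

\textbf{The Jacobian determinant.} Let $\mathbf N$ have blocks $I$ strictly below the diagonal and zero elsewhere. Let $\iota$ be the column of $T$ identity blocks. Then $\bM=(I-\mathbf N\bL)+\frac12\iota\iota^\top\bL$. The first term is unipotent, and block $k$ of $(I-\mathbf N\bL)^{-1}\iota$ is $J_k$. Since $\sum_kL_kJ_k=J-I$, Sylvester's determinant identity gives
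\[
\det\bM=\det\Big(I+\tfrac12\sum_kL_kJ_k\Big)=\det\tfrac12(I+J).
\]

\textbf{Variation at a fixed midpoint.} By Theorem~\ref{thm:mid} and the implicit function theorem, $u^k$ is a $C^2$ function of $(p,\lambda)$. Let $Y_k=\partial_\lambda u^k$ at fixed $p$. It solves the linearized problem with $q=0$ and $g_j=\partial_\lambda F_j(u^j,\lambda)$. By \eqref{eq:bvp} and (A3),
\begin{equation}\label{eq:Y}
Y_k=\sum_j\Gamma_{kj}\,\partial_\lambda F_j\quad(k<T),\qquad Y_T=-Y_0,\qquad\|Y_k\|\le\tau^2\eps.
\end{equation}
The corresponding derivative of $L_k$ is $\dot L_k=\partial_\lambda\partial_uF_k+\partial_u^2F_k[Y_k]$. Therefore
\[
\sum_k\|\dot L_k\|\le\eps+\beta(\tau-1)\tau^2\eps\le\beta\tau^3\eps.
\]

The midpoint has the $C^1$ density $\rho_\lambda(p)=\varphi(u^0(p,\lambda))/|\det\bM|$. Jacobi's formula gives $\partial_\lambda\rho_\lambda=\rho_\lambda\sigma$, where
\begin{equation}\label{eq:score}
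\sigma:=\nabla\log\varphi(u^0)\cdot Y_0+\sum_{k<T}\tr(\Gamma_{kk}\dot L_k).
\end{equation}
Where $\varphi=0$ we also have $\nabla\varphi=0$, so $\partial_\lambda\rho_\lambda=0$ and we set $\sigma=0$. Lemma~\ref{lem:green} gives
\begin{equation}\label{eq:scorebound}
|\sigma|\le\tau^2\eps\,\|\nabla\log\varphi(u^0)\|+\beta n\tau^5\eps,
\end{equation}
and hence $\E\sigma^2\le\kappa^2\eps^2$.

\textbf{Coupling.} We have $\|\rho_1-\rho_0\|_{L^1}\le\int_0^1\E|\sigma|\,d\lambda\le\kappa\eps$. A maximal coupling makes the two midpoints equal with probability at least $1-\kappa\eps$. When they are equal, integrating \eqref{eq:Y} over $\lambda$ gives $\|u^k-\tilde u^k\|\le\tau^2\eps$.

\textbf{Linear response.} We have $\E f=\int f\rho_\lambda\,dp$. The $\lambda$-derivative of the integrand is $(\sum_k\nabla_kf\cdot Y_k+f\sigma)\rho_\lambda$, which is integrable in $(p,\lambda)$. Fubini's theorem gives the formula in (ii), integrated over any interval of $\lambda$. Its right side, written as an expectation over $u^0$, is continuous in $\lambda$ by \eqref{eq:scorebound} and dominated convergence. The formula therefore holds at every $\lambda$. \qed

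\section{Proof of Theorem~\ref{thm:budget} (Curvature Budget)}\label{app:budget}

\begin{lemma}\label{lem:expand}
The complex eigenvalues $\nu_1,\dots,\nu_n$ of $J=(I-BH_{T-1})\cdots(I-BH_0)$ satisfy $\prod_i\max(1,|\nu_i|)\ge e^{\mathcal C/4}$.
\end{lemma}

\begin{proof}
With the $H_k$ held fixed, both sides are continuous in $B$. We may therefore assume that $B$ is invertible. Let $m$ be its number of negative eigenvalues. If $m=0$, then $\mathcal C=0$ and there is nothing to prove.

For an $n\times m$ matrix $Z$, put $Q(Z)=-Z^\top B^{-1}Z$. Take any $Z$ with $Q(Z)\succ0$, and let $\Pi=ZQ(Z)^{-1}Z^\top$. We claim that $\Pi\succeq-B$. The form $\mathfrak q(\xi)=-\xi^\top B^{-1}\xi$ has positive index $m$, so it is nonpositive on the $\mathfrak q$-orthogonal complement of the range of $Z$. The $\mathfrak q$-orthogonal projection of $By$ on that range is $-\Pi y$. Hence
\[
-y^\top By=\mathfrak q(By)\le\mathfrak q(\Pi y)=y^\top\Pi y,
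\]
which proves the claim.

Let $H=H_k$ and $Z'=(I-BH)Z$. Since $HBH\preceq H^2\preceq H$,
\[
Q(Z')=Q(Z)+Z^\top(2H-HBH)Z\succeq Q(Z)+Z^\top HZ.
\]
Thus $Q(Z')\succ0$ and $\det Q(Z')\ge\det Q(Z)\det(I+H^{1/2}\Pi H^{1/2})$. The matrix $H^{1/2}\Pi H^{1/2}$ dominates both $0$ and $-H^{1/2}BH^{1/2}$. Monotonicity of ordered eigenvalues, together with $1+y\ge e^{y/2}$ on $[0,1]$, gives
\[
\det Q(Z')\ge\det Q(Z)\exp\big(\tfrac12\tr_-(H^{1/2}BH^{1/2})\big).
\]

Apply this inequality to each factor of $J^N$. We obtain
\[
e^{N\mathcal C/2}\det Q(Z)\le\det Q(J^NZ)\le\|B^{-1}\|^m\,\|Z\|^{2m}\,\|(\wedge^mJ)^N\|^2.
\]
Let $N\to\infty$. By Gelfand's formula, the spectral radius of $\wedge^mJ$ is at least $e^{\mathcal C/4}$. This radius is a product of $m$ of the numbers $|\nu_i|$.
\end{proof}

By \eqref{eq:inv}, $\frac12|1+\nu_i|\ge1/(2\tau^3)$. If $|\nu_i|\ge2$, we also have $\frac12|1+\nu_i|\ge|\nu_i|/4$. In either case, $\frac12|1+\nu_i|\ge\max(1,|\nu_i|)/(4\tau^3)$. Lemma~\ref{lem:expand} therefore gives
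\[
e^{\mathcal C/4}\le(4\tau^3)^n\,|\det(\partial p/\partial u^0)|.
\]
The midpoint map is injective, so a change of variables gives $\E|\det(\partial p/\partial u^0)|\le(\bar r/r)^n$. This proves the moment bound. The tail bound follows from Markov's inequality. \qed

\section{Proof of Theorem~\ref{thm:fast} (Fast Binarization)}\label{app:fast}

\textbf{Admissibility.} Fix a smooth function $\chi$ with $0\le\chi'\le2$ that equals $e^s$ for $s\le0$ and is constant for $s\ge1$. Since $u^k\le0$, replacing $e^u$ by $\chi(u)$ in \eqref{eq:egn} does not change the trajectory. Then (A1) and (A2) hold with $P_k=0$, $\beta\le C$ and
\[
B=\frac{\hat B}{1+\gamma\Delta},\qquad H_k=h(1+\gamma\Delta)\diag\big(w\odot\chi'(u^k)\big),\qquad\eta=h/h_0.
\]
With $X=\diag(\chi'(u^k))$, we have $H_k^{1/2}BH_k^{1/2}=hX^{1/2}(I+\gamma A)X^{1/2}$. A random start has density at most $2^n$ and Fisher information $4\pi^2n$. We write
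\[
a=\gamma/\sqrt R,\qquad\bar a=\gamma\sqrt R,
\]
so that every coefficient $\gamma v_j/v_i$ lies in $[a,\bar a]$.

\begin{lemma}[Conflict Creates Curvature]\label{lem:conflict}
For $y\in[0,2]^n$ and $X=\diag(y)$,
\[
\tr_-\big(X^{1/2}(I+\gamma A)X^{1/2}\big)\ge\frac{\gamma-1}{2\Delta}\sum_{ij\in E}y_iy_j.
\]
\end{lemma}

\begin{proof}
Call the matrix on the left $W$. For an edge $ij$, let $\xi_{ij}=\sqrt{y_j}\,e_i-\sqrt{y_i}\,e_j$. Then $\xi_{ij}^\top W\xi_{ij}=-2(\gamma-1)y_iy_j$. Since $(\xi_{ij}\cdot z)^2\le4(z_i^2+z_j^2)$, the matrix $\Pi=\sum_{ij\in E}\xi_{ij}\xi_{ij}^\top$ satisfies $0\preceq\Pi\preceq4\Delta I$. Hence $-\tr(\Pi W)\le4\Delta\tr_-W$.
\end{proof}

\subsection*{Near-binary iterates}

The inequality $e^y\ge1+y$ gives $x_i^{k+1}-x_i^k\ge hx_i^k(1-x_i^k-s_i^k)$, where $s_i^k=s_i(x^k)$. Summing over any interval of steps, we get
\begin{equation}\label{eq:frac}
h\sum_kx_i^k(1-x_i^k)\le1+h\sum_kx_i^ks_i^k.
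\end{equation}
Also $\sum_ix_is_i\le2\bar a\sum_{ij\in E}x_ix_j$. Next,
\begin{equation}\label{eq:depth}
-1-\bar a\Delta hk\le u_i^k\le0,
\end{equation}
so Theorem~\ref{thm:budget} applies with $r=\frac12$ and $\bar r,\tau\le C\Delta t$. With Lemma~\ref{lem:conflict}, it gives
\[
h\sum_{k<T}\sum_{ij\in E}x_i^kx_j^k\le C\Delta\big(n\log(\Delta t)+\log(1/\delta)\big)
\]
with probability at least $1-\delta$. Combining this with \eqref{eq:frac} proves (i).

\subsection*{Binarization time}

Now let $a>1$ and put $\mu=\frac12(1+1/a)$, so that $\frac12<\mu<1$ and $a\mu>1$. Call a node $i$ \emph{locked} if $x_i\ge\mu$ and $s_i\le1-\mu$. Call it \emph{settled} if $N[i]$ contains a locked node. A neighbor of a locked node has value at most $1-\mu<\frac12$. Hence, when all nodes are settled, the locked nodes form a MIS equal to $\{i:x_i\ge\frac12\}$.

\begin{lemma}[Locking]\label{lem:lock}
If $i$ is locked at step $k$, it stays locked, and $s_i^{k+l}+|u_i^{k+l}|\le Ce^{-chl}$. If $i$ is unlocked throughout an interval of steps, then on that interval
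\begin{equation}\label{eq:mass}
(1-\mu)\,h\sum_kx_i^k\le1+2h\sum_kx_i^ks_i^k.
\end{equation}
\end{lemma}

\begin{proof}
Let $i$ be locked. By monotonicity, $x_i^{k+1}\ge\mu\phi(1)=\mu$. Every neighbor $j$ has $D_j\ge a\mu$, so $s_i^{k+1}\le e^{-h(a\mu-1)}s_i^k$. Thus $i$ stays locked. Since $1-e^u\ge\mu|u|$ on $[\log\mu,0]$, we also have $|u_i^{k+1}|\le(1-h\mu)|u_i^k|+hs_i^k$. These two recursions give the exponential decay.

An unlocked node has $1-x_i>1-\mu$ or $s_i>1-\mu$. Hence $(1-\mu)x_i\le x_i(1-x_i)+x_is_i$, and \eqref{eq:mass} follows from \eqref{eq:frac}.
\end{proof}

Let $k^*$ be the first step at which all nodes are settled. By Lemma~\ref{lem:lock}, it remains to prove the tail bound on $k^*$.

\textbf{Step 1: phases.} Put
\[
g=\lceil12\bar a\Delta\rceil,\qquad m=\Big\lceil\sqrt{2\log n/\log g}\Big\rceil,\qquad M=C_2\log(n/\delta),\qquad r=e^{-M}.
\]
Let $k_0$ be the least even integer with $hk_0\ge C_1\Delta^2M$. Set $k_j=g^jk_0$, $t_j=hk_j$ and $T=k_m$. We choose $C_1$ large, and then $C_2$ large in terms of $C_1$. Since $\tau\le CC_1n^CM$, the second choice makes $e^{-M}$ smaller than any prescribed fixed power of $\delta/(n\tau)$. This justifies each smallness condition on $e^{-M}$ below.

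\textbf{Step 2: a comparison process.} Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_M(s)=\chi(s)\theta(s+M+1)$. This function vanishes for $s\le-M-1$ and equals $\chi$ for $s\ge-M$. It satisfies $0\le\chi_M'\le2$ and $\|\chi_M-\chi\|_{C^2}\le Ce^{-M}$. From a random start, define
\[
\tilde u^{k+1}=\tilde u^k+h\big(\1-\hat B(w\odot\chi_M(\tilde u^k))\big)+\zeta_k.
\]
The kicks $\zeta_k$ are independent and uniform in $[-r,0]^n$ when $k+1\in\{k_0,\dots,k_{m-1}\}$, and are zero otherwise. This process also stays in $(-\infty,0]^n$.

Condition on the kicks and interpolate linearly between EGN and this recursion. The family is admissible with $\eps\le C\sqrt n(m+\tau)e^{-M}$. Put $\eps_0=\frac12\min(1,\log(a\mu))$. We may assume that $r\le\eps_0$, $\tau^2\eps\le\eps_0$ and $\kappa\eps\le\delta/2$. Theorem~\ref{thm:law} then gives a coupling in which, with probability at least $1-\delta/2$,
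\begin{equation}\label{eq:close}
\|u^k-\tilde u^k\|_\infty\le\eps_0\qquad(0\le k\le T).
\end{equation}

\textbf{Step 3: the budget of one phase.} Fix $j<m$, and let $y$ be the comparison state at step $k_j$ just before its kick. Call $i$ \emph{frozen} if $y_i\ge r-\log a$ and $y_l\le-M-1$ for all $l\in N(i)$. Let $U_j$ be the set of nodes that are neither frozen nor adjacent to a frozen node. This set is determined before the kick.

After the kick, a frozen node has $\chi_M(\tilde u_i)\ge1/a$, and its neighbors have $\chi_M(\tilde u_l)=0$. Until the next kick, $\tilde u_i$ cannot decrease, and the $\tilde u_l$ cannot increase because they receive pressure at least $1$. So both $\chi_M$ and $\chi_M'$ vanish on these neighbors throughout the phase. Consequently, the coordinates in $U_j$ evolve autonomously on the induced graph $G[U_j]$.

Given the past, these coordinates start uniformly in a cube of side $r$, and each moves by at most $C\tau$. Apply Theorem~\ref{thm:budget} in dimension $|U_j|$, with failure probability $\delta/(2m)$. We may assume that $4\tau^3\bar r\le e^M$ and $2m/\delta\le e^M$. The curvature of the phase is then at most $12M|U_j|$. This is also true when $U_j$ is empty. By Lemma~\ref{lem:conflict},
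\begin{equation}\label{eq:phase}
h\sum_{k_j\le k<k_{j+1}}\ \sum_{il\in E}\chi_M'(\tilde u_i^k)\chi_M'(\tilde u_l^k)\le C\Delta M|U_j|.
\end{equation}
Edges not contained in $U_j$ contribute zero. With probability at least $1-\delta$, both \eqref{eq:close} and all $m$ bounds \eqref{eq:phase} hold. We work on this event from now on.

\textbf{Step 4: return to EGN.} Let $n_j$ be the number of unsettled nodes of EGN at step $k_j/2$. Suppose that $i$ is locked at that step. If $C_1$ is large, Lemma~\ref{lem:lock} gives $u_l^{k_j}\le-M-2$ for all $l\in N(i)$, and $u_i^{k_j}\ge\log\mu$. By \eqref{eq:close} and the choice of $\eps_0$, node $i$ is frozen. Hence $|U_j|\le n_j$.

Inequality \eqref{eq:close} also gives $x_i^k\le2\big(\chi_M'(\tilde u_i^k)+e^{-M}\big)$. We may assume that $n\Delta t_me^{-M}\le1$. If $n_j\ge1$, then \eqref{eq:phase} yields
\begin{equation}\label{eq:true}
h\sum_{k_j\le k<k_{j+1}}\sum_lx_l^ks_l^k\le C\Delta Mn_j.
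\end{equation}

\textbf{Step 5: few nodes remain unsettled.} Let $i$ be unsettled at step $k'=k_{j+1}/2$, and put $z_l=h\sum_{k_j\le k<k'}x_l^k$. Summing \eqref{eq:egn} and using \eqref{eq:depth}, we find
\[
0\ge u_i^{k'}\ge-1-\bar a\Delta t_j+\Big(\frac{t_{j+1}}2-t_j\Big)-\bar a\sum_{l\in N[i]}z_l.
\]
By the choice of $g$, this implies $\bar a\sum_{l\in N[i]}z_l\ge t_{j+1}/4$. Every $l\in N[i]$ is unlocked up to step $k'$, so \eqref{eq:mass} applies to $z_l$. Sum over the $n_{j+1}$ unsettled nodes $i$. Each $l$ is counted at most $\Delta+1$ times, and \eqref{eq:true} gives
\[
n_{j+1}t_{j+1}\le C\Delta n_{j+1}+C\Delta^2Mn_j\le C'\Delta^2Mn_j.
\]
Here we used $n_{j+1}\le n_j$, which also covers the case $n_j=0$. The constant $C'$ does not depend on $C_1$ or $C_2$. Taking $C_1\ge C'$, we get $n_{j+1}\le g^{-(j+1)}n_j$. Thus $n_m\le ng^{-m(m+1)/2}<1$, and
\[
hk^*\le t_m\le C\Delta^3e^{\sqrt{2\log n\log g}}\log(n/\delta)\le e^{C\sqrt{\log n\log\Delta}}\log(2/\delta).
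\]
The last inequality uses $2\le\Delta\le n$. Since $\delta\in(0,1)$ was arbitrary, this proves (ii).

\subsection*{The flow and Damped GN}

The argument of Lemma~\ref{lem:lock} applies to the flow and to Damped GN. A locked node stays locked, its neighbors decay exponentially, and its own value then tends to $1$. For Damped GN, the last point follows from
\[
\frac1{x_i^{k+1}}-1=(1-h)\Big(\frac1{x_i^k}-1\Big)+\frac{hs_i^k}{x_i^k}.
\]

EGN is Euler's method for the flow in the variable $u$. For each start and each $t$, its iterate $x^{\lceil t/h\rceil}$ therefore converges to $x(t)$ as $h\to0$. The states with an unsettled node form an open set, and $\Theta$ does not depend on $h$. Fatou's lemma transfers the tail bound to the flow.

For Damped GN, take a horizon $hT$ of order $\Theta\log(n/\delta)$. By (ii) and Lemma~\ref{lem:lock}, with probability at least $1-\delta/2$, EGN satisfies
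\[
x_i^T\ge\sqrt\mu\quad\text{and}\quad s_i^T\le\sqrt\mu\,(1-\mu)\qquad\text{for every }i\in S.
\]
In the variable $u$, the increments of the two maps differ by $y_i-\log(1+y_i)$, where $y_i=h(D_i(\chi(u))-1)\in[-\frac12,C\eta]$. This difference has norm at most $C\sqrt n\,\eta^2$, and its first two derivatives have norm at most $C\eta^2$. When $C\eta\tau^2\le1$, the linear interpolation between the maps is therefore admissible, with $\eps\le C\sqrt n\,\eta\tau$.

We have $\tau\le n^C\log(2/\delta)$, uniformly in $h$. For $h\le(\delta/n)^C$, Theorem~\ref{thm:law} thus couples the final states to within $\frac12\log(1/\mu)$ in $u$, with probability at least $1-\delta/2$. On both events, every node of $S$ is locked for Damped GN. This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:slow} (Exponential Time)}\label{app:slow}

\textbf{The tree.} Choose $\omega\le R$ with $\gamma<\sqrt\omega<2\gamma$. Heavy nodes have weight $\omega$ and light nodes have weight $1$. A light node acts on a heavy neighbor with coefficient $r=\gamma/\sqrt\omega\in(\frac12,1)$. The reverse coefficient is $s=\gamma\sqrt\omega$.

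Take a path $a_1b_1a_2b_2\cdots a_Nb_N$, with the $a_j$ heavy and the $b_j$ light. Give each $a_j$ another $m$ light neighbors, and attach a heavy leaf to each of these. The constant $m$ is chosen below. The tree has $n=(2m+2)N$ nodes and degrees at most $m+2$.

Suppose that a positive trajectory converges to $\1_S$ for a MIS $S$. Then $D_i(\1_S)\ge1$ for every $i\notin S$, since otherwise $x_i$ would eventually increase. So a heavy node outside $S$ has at least two neighbors in $S$. This forces all heavy leaves into $S$, then $a_1$, then $a_2$, and so on. Thus $S$ is the set of heavy nodes.

\textbf{The light path nodes win first.} Fix $\nu\in(1/(2r),1)$ and put $\alpha=(1-\nu)/(4s)<\frac12$. By monotonicity, $x_{b_j}\ge\nu$ persists as long as the neighbors of $b_j$ are at most $\alpha$. We claim that, for a large constant $m$, there is a step $k_0$ with $hk_0\le C$ at which
\begin{equation}\label{eq:primed}
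x_{a_j}\le\alpha/3\quad\text{and}\quad x_{b_j}\ge\nu\qquad\text{for all }j.
\end{equation}

For WRGN, the first step gives $x_{a_j}^1\le e/(rm)$ and $x_{b_j}^1\ge1/(e(1+2s))$. The second step then gives $x_{a_j}^2=O(1/m)$ and $x_{b_j}^2=1-O(1/m)$. So $k_0=2$ works.

For EGN, light nodes have degree at most $2$ and satisfy $\log x_i^k\ge-1-2shk$. Let $k_1=\lceil1/h\rceil$. The pressure accumulated during the first $k_1$ steps gives
\[
\log x_{a_j}^k\le hk-rm\,e^{-1-2s}\qquad(k\ge k_1).
\]
Put $t_*=3+2(1+4s)/(1-\nu)$. Choose $m$ so that $x_{a_j}^k\le\alpha/3$ whenever $k_1\le k\le t_*/h$. On this interval, $\log x_{b_j}$ starts from at least $-1-4s$ and gains at least $h(1-\nu)/2$ per step until $x_{b_j}\ge\nu$. Hence \eqref{eq:primed} holds by time $t_*$.

\textbf{The delays grow geometrically.} Count steps from $k_0$. Let $T_j$ be the first step at which $x_{a_i}>\alpha$ for some $i\ge j$, and let $T_j=\infty$ if there is none. Then $1/h\le T_1\le T_2\le\cdots$. For EGN, the first inequality holds because each step multiplies a value by at most $e^h$.

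Before step $T_j$, every $b_i$ with $i\ge j$ has value at least $\nu$. For $i\ge j+1$, it follows that $D_{a_i}\ge2r\nu>1$ before step $T_j$, and that $D_{a_i}\ge r\nu$ before step $T_{j+1}$. If $T_{j+1}$ is finite, one such $a_i$ exceeds its initial value at that step. Therefore
\[
\phi(2r\nu)^{T_j}\,\phi(r\nu)^{T_{j+1}-T_j}>1.
\]
This gives $T_{j+1}\ge(1+c_0)T_j$, where $c_0=-\log\phi(2r\nu)/\log\phi(r\nu)>0$. For EGN, $c_0$ does not depend on $h$. Hence $hT_N\ge(1+c_0)^{N-1}$. Before step $T_N$, the node $a_N\in S$ has value at most $\alpha<\frac12$. \qed

\section{Proof of Theorem~\ref{thm:diff} (Differentiable Hard Decisions)}\label{app:diff}

Choose a smooth $\vartheta:\R\to[0,1]$ that equals $0$ for $e^s\le1-\mu$ and $1$ for $e^s\ge\mu$. Define
\[
f(u)=\sum_{S'\subseteq V}\ell(S')\prod_{i\in S'}\vartheta(u_i)\prod_{i\notin S'}(1-\vartheta(u_i)),
\qquad \mathcal L_T(w)=\E f(u^T).
\]
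Then $|f|\le1$ and $\|\nabla f\|\le C\sqrt n$. Each $\mathcal L_T$ is smooth, because the start has compact support. On the event $k^*\le T$,
\begin{equation}\label{eq:flat}
f(u^k)=\ell(S_T)=\ell(S)\quad\text{and}\quad\nabla f(u^k)=0\qquad\text{for all }k\ge T.
\end{equation}
By Theorem~\ref{thm:fast}, $\mathcal L_T\to\mathcal L$ uniformly on $(1,R)^n$.

\textbf{The score.} Let $t=hT\ge1$. For a small vector $d$, the weights $w+\lambda d$ define an admissible family with $\eps\le C\sqrt n\,\tau\|d\|$. At $\lambda=0$, formulas \eqref{eq:Y} and \eqref{eq:score} are linear in $d$. Write the score as $\sigma_T\cdot d$. Theorem~\ref{thm:law} gives $\E\|\sigma_T\|^2\le(nt)^C$. The same formulas compute $\sigma_T$ from the inverse of the $nT\times nT$ matrix $\bM$, which gives the stated cost.

\textbf{Convergence of the gradients.} Apply Theorem~\ref{thm:law}(ii) with horizon $2T$ to the function $f(u^{2T})-f(u^T)$. By \eqref{eq:flat}, the integrand vanishes when $k^*\le T$. The Cauchy--Schwarz inequality and Theorem~\ref{thm:fast} give
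\[
\|\nabla\mathcal L_{2T}-\nabla\mathcal L_T\|\le(nt)^Ce^{-t/(2\Theta)},
\]
uniformly in $w$. These bounds are summable over the horizons $T,2T,4T,\dots$. The gradients therefore converge uniformly along this sequence, so $\mathcal L$ is $C^1$ and their limit is $\nabla\mathcal L$.

\textbf{The bias.} Apply Theorem~\ref{thm:law}(ii) with horizon $T$ to $f(u^T)$. When $k^*\le T$, the integrand equals $\ell(S_T)\,\sigma_T\cdot d$. So $\|\nabla\mathcal L_T-\E[\ell(S_T)\sigma_T]\|$ obeys the same bound as above. Altogether,
\[
\big\|\nabla\mathcal L-\E[\ell(S_T)\sigma_T]\big\|\le\sum_{j\ge0}(2^jnt)^Ce^{-2^jt/(2\Theta)}.
\]
Since $\Theta\le n^C$, the right side is at most $\delta$ when $t$ is a sufficiently large constant multiple of $\Theta\log(n/\delta)$. For this $t$, we have $\E\|\sigma_T\|^2\le(n\log(2/\delta))^C$. Taking $\delta=\frac12$ gives $\|\nabla\mathcal L\|\le n^C$. \qed

\end{document}
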